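# A short proof of the edge addition criterion for decomposable graphs

Claude

*Autonomous unpublished manuscript*

## Summary

Giudici & Green (1999) showed how to read from a junction forest whether a finite decomposable graph stays decomposable when two non-adjacent vertices are joined. We give a short, self-contained proof of their criterion, valid for every junction forest of the graph. Necessity follows from the fact that three pairwise intersecting subtrees of a tree have a node in common. Sufficiency follows by cutting one link and inserting one node, which also produces a junction tree of the new graph. The argument makes no use of chordless cycles, of separation in the graph, or of the equivalence between decomposability and chordality.

*Some key words*: Chordal graph; Decomposable graph; Graphical model; Helly property; Junction tree.

## 1. Decomposable graphs and junction trees

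### 1·1. *Introduction*

This note concerns the addition of a single edge to a decomposable graph. Samplers and stepwise searches over decomposable models must repeatedly decide whether such a move is allowed. Theorem 2 of Giudici & Green (1999) answers the question by inspecting one path in a junction forest.

Several equivalent criteria are known. Ibarra (2008) gives one based on the sizes of the separators along that path. Others refer to the graph alone. Deshpande et al. (2001) require a minimal separator of the two vertices made up of common neighbours. Berry et al. (2006) require that the vertices be joined by no chordless path with more than two edges. Thomas (2023, Theorem 8) requires that the common neighbours separate the two vertices, and his proof is the shortest we know for a criterion of this kind.

Our contribution is a simpler proof of the junction forest criterion itself. For necessity, we compare a junction tree of the old graph directly with one of the new graph, and a single application of the Helly property takes the place of the usual construction of a chordless cycle. This property is classical (Golumbic, 1980, Ch. 4), and applying it to connected sets of vertices is familiar from the theory of tree-width (Seymour & Thomas, 1993). For sufficiency, we verify one vertex at a time an update that condenses the construction of Giudici & Green. Thomas (2023, Procedure 21) states this update as an algorithm.

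The background needed is proved in § 1·2. In § 2 we state the theorem, illustrate it and compare the proof with earlier ones. The proof itself is in the Appendix.

### 1·2. *Background on junction trees*

Graphs are finite, simple and undirected, and a clique is a maximal complete set of vertices. A graph $g=(V,E)$ is decomposable if its cliques have a perfect ordering, meaning that each clique after the first meets the union of its predecessors inside a single predecessor. We reserve the words node and link for trees whose nodes are subsets of $V$. The separator of a link is the intersection of its two ends.

Given such a tree $J$, let $J_v$ be the part induced by the nodes containing $v$. We call $J$ a junction tree of $g$ if its nodes are the cliques of $g$ and every $J_v$ is connected. Equivalently, the intersection of two nodes is contained in every node on the path between them. Two distinct vertices $u$ and $v$ are adjacent exactly when the subtrees $J_u$ and $J_v$ meet; this is the viewpoint of Gavril (1974).

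A graph is decomposable if and only if it has a junction tree. Given a perfect ordering, link each clique after the first to the predecessor provided by the definition. Each node of $J_v$ except the earliest is then linked to an earlier one, so $J_v$ is connected. Conversely, list the nodes of a junction tree by distance from a root. The path from a node to any earlier node passes through its parent, so the ordering is perfect.

A junction forest of $g$ consists of one junction tree for each connected component, and $[v]$ denotes the component containing $v$. As in Green & Thomas (2013), we may join these trees arbitrarily into one tree. The added links have empty separators and no $J_v$ changes, so the result is a junction tree of $g$.

We need only the simplest case of the Helly property.

**Lemma.** *If three subtrees of a tree meet pairwise, then they have a common node.*

*Proof.* Choose nodes $X$, $Y$ and $Z$, one from each pairwise intersection. Each subtree contains a different one of the three paths $XY$, $XZ$ and $YZ$. The first node of $XY$ reached on the way from $Z$ to $X$ lies on all three paths. □

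## 2. Adding an edge to a decomposable graph

### 2·1. *The criterion*

We write $a\cup R$ for $\{a\}\cup R$.

**Theorem** (Giudici & Green, 1999). *Let $F$ be any junction forest of a decomposable graph $g=(V,E)$. Let $a$ and $b$ be distinct non-adjacent vertices, and form $g'$ by adding the edge $(a,b)$ to $g$. Then $g'$ is decomposable if and only if one of the following holds:*

(i) $[a]\neq[b]$;

(ii) $[a]=[b]$, *and there are cliques $a\cup R$ and $b\cup T$ for which $R\cap T$ is a separator on the path between them in $F$.*

We defer the proof to the Appendix. Since $F$ is arbitrary, it makes no difference whether (ii) is required of some junction forest or of all of them.

For illustration, take the graph with junction tree

$$\{a,c,x\}\;-\;\{c,x,y\}\;-\;\{b,c,y\}\;-\;\{c,d\},$$

whose separators are $\{c,x\}$, $\{c,y\}$ and $\{c\}$. The cliques containing $a$ and $b$ intersect in $\{c\}$. This is a separator, but it is not on the path between them, so $(a,b)$ cannot be added. The cliques containing $a$ and $d$ also intersect in $\{c\}$, which does lie on their path, so $(a,d)$ can be added. To update the tree, cut the last link, link the new node $\{a,c,d\}$ to $\{a,c,x\}$ and $\{c,d\}$, and absorb $\{c,d\}$ into it.

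*Remark.* The proof also supplies the two facts needed for computation. First, in (ii) it is enough to test the closest pair of cliques containing $a$ and $b$. Secondly, when the edge can be added, the update in the example always yields a junction tree of $g'$.

### 2·2. *Comparison with earlier proofs*

For necessity, Giudici & Green (1999) delete $R\cap T$, take a shortest path in what remains, and argue that it closes to a chordless cycle in $g'$. We pick an arbitrary vertex outside $R\cap T$ from each separator on the path and apply the Lemma. There is no path in $g$ to minimise and no chord to exclude.

For sufficiency, they first rearrange the forest to make the two cliques adjacent, check the junction property for the paths that have changed, and then distinguish four cases. Following the subtrees $J_v$ removes the preliminary rearrangement. The four cases reduce to the standard step of absorbing a node into a neighbour that contains it.

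One can also reach the Theorem from the criterion of Thomas (2023), but two further results are then needed. The first is the equivalence of decomposability and chordality, in both directions; the fact that every chordal graph has a junction tree is what drives sufficiency on that route. The second translates separation of $a$ from $b$ in $g$ into a condition on the separators along a path in $F$. The proof below needs neither, and it constructs the new junction tree, which that route does not.

## Appendix

### *Proof of the Theorem*

Join the trees of $F$ into a junction tree $J$, and let $N$ be the set of common neighbours of $a$ and $b$ in $g$. No clique of $g$ contains both $a$ and $b$, so any cliques $A=a\cup R$ and $B=b\cup T$ satisfy $A\cap B=R\cap T\subseteq N$. If $[a]\neq[b]$, this intersection is empty, and so is some separator on the path from $A$ to $B$. If $[a]=[b]$, the path lies in $F$. Thus '(i) or (ii)' is equivalent to the following condition.

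> (A1) For some cliques $A\ni a$ and $B\ni b$, the set $A\cap B$ is a separator on the path from $A$ to $B$ in $J$.

Both directions use one observation.

> (A2) On a path from $J_a$ to $J_b$, a separator containing neither $a$ nor $b$ contains $N$.

Indeed, $J_a$ and $J_b$ do not use the link in question, so they lie on opposite sides of it. For $v\in N$, the subtree $J_v$ meets both and therefore uses the link.

*Necessity.* Suppose that $g'$ has a junction tree $J'$. Let $A=C_0,\ldots,C_k=B$ be a shortest path in $J$ from $J_a$ to $J_b$, with separators $S_i=C_{i-1}\cap C_i$. On this path only $C_0$ contains $a$ and only $C_k$ contains $b$. By (A2), every $S_i$ contains $N$, and hence $A\cap B=N$.

If no $S_i$ equals $N$, choose $v_i\in S_i\setminus N$ for $i=1,\ldots,k$. Consecutive terms of $a,v_1,\ldots,v_k,b$ lie in a common clique of $g$, and so in one of $g'$. Therefore $J'_{v_1}\cup\cdots\cup J'_{v_k}$ is a subtree meeting both $J'_a$ and $J'_b$. These two also meet each other, because $(a,b)$ is an edge of $g'$. By the Lemma, some clique of $g'$ contains $a$, $b$ and one of the $v_i$. This puts $v_i$ in $N$, a contradiction. So some $S_i$ equals $A\cap B$, which gives (A1).

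*Sufficiency.* Take $A$ and $B$ as in (A1), and let $e$ be a link between them with separator $A\cap B$. This set contains neither $a$ nor $b$, so by (A2) it equals $N$. Delete $e$, and link a new node $K=N\cup\{a,b\}$ to $A$ and to $B$. The result is a tree, in which the nodes containing any vertex $v$ are still connected. For if $v\in N$, then $J_v$ is cut into two pieces, containing $A$ and $B$, which $K$ rejoins. Every other $J_v$ avoids $e$ and is unchanged, except that $J_a$ and $J_b$ gain the node $K$, attached at $A$ and $B$ respectively.

The set $K$ is the unique clique of $g'$ containing both $a$ and $b$, and the other cliques of $g'$ are cliques of $g$. Thus every clique of $g'$ is a node. A clique of $g$ that is no longer maximal must lie in $K$, hence in $a\cup N\subseteq A$ or in $b\cup N\subseteq B$, and so it is $A$ or $B$. Absorb any such node into $K$ by contracting the link between them. The nodes containing each vertex stay connected, so we obtain a junction tree of $g'$. □
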